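\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\begin{document}
\begin{frontmatter}

\title{A short proof of the data-driven stability guarantee for constrained switching linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Banse, Wang and Jungers bound the constrained joint spectral radius of an unknown switching linear system, with prescribed confidence, from independent noise-free trajectories started uniformly on the unit sphere. We give a short, self-contained proof of their theorem, based on Helly's theorem, a count of monomials and a comparison of two volumes. It invokes no result from scenario optimization and does not need their assumption that no admissible product is a Barabanov matrix. The original statement has a misprint, in which the violation level and the failure probability are interchanged. We prove the corrected statement and show that the correction is necessary.
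\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper gives an elementary proof of the main result of \cite{banse}, their Theorem~5, which certifies the stability of an unknown switching system from random observations.

\textbf{Switching systems.} Let $\mathbf{\Sigma}=\{A_1,\dots,A_m\}$ be a set of real $n\times n$ matrices. The recursion
\begin{equation}
x_{t+1}=A_{\sigma(t)}x_t
\end{equation}
is a \emph{constrained switching linear system} when the sequence of modes $\sigma(0),\sigma(1),\dots$ has to be read along a path of a given labelled graph. All its trajectories tend to zero exactly when its worst-case growth rate, the \emph{constrained joint spectral radius} (\emph{CJSR}), is below one (see \cite{dai}).

\textbf{Data-driven approach.} When the matrices are unknown, one can fit a quadratic Lyapunov function to sampled trajectories and then inflate the observed growth rate to cover the unobserved behaviors. This method is due to \cite{kenanian}. It was refined by \cite{berger} and carried over to constrained systems by \cite{banse}. The proof for constrained systems is spread over these three papers and has five steps. Write $d=n(n+1)/2$.
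\begin{enumerate}
\item[(i)] The system is lifted to an unconstrained one \citep[Proposition~4]{banse}.
\item[(ii)] At most $d$ samples determine the optimum. This uses subdifferential optimality conditions, Carath\'eodory's theorem and a case analysis \citep[Theorem~2]{berger}.
\item[(iii)] A smallest such set of samples is almost surely unique, provided that Barabanov matrices are excluded \citep[Proposition~10]{berger}.
\item[(iv)] This set is padded by means of auxiliary labels, and a Hausdorff moment problem is solved to bound the measure of the violated constraints \citep[Theorem~6]{berger}. The method goes back to \cite{campi} and \cite{calafiore10}.
\item[(v)] That measure is converted into a growth rate by inscribing a ball in a convex hull and showing that spherical caps are extremal \citep[Theorems~14 and~15]{kenanian}.
\end{enumerate}

\textbf{Contribution.} We obtain (ii) from one application of Helly's theorem. We replace (iii) and (iv) by a dimension count: unrepresentative samples give linearly independent polynomials, so they are no more numerous than the available monomials. Finally, we replace (i) and (v) by a look at a single singular vector. Since (iii) disappears, so does the assumption on Barabanov matrices, whose removal was left as future work by \cite{berger}. One formula in the original statement has to be corrected, as explained in Remark~\ref{misprint}.

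\textbf{Related work.} The tools have precedents. Helly's theorem is a classical way to bound the number of determining constraints (see \cite{amenta}). Linear algebra was used for Helly-type counting by \cite{alon}, and recently by \cite{chakraborti}. The monomials and the triangularity argument that we use are those of the Sauer-type lemma of \citet[Theorem~2.1]{hanneke}. The resulting tail bound, Proposition~\ref{tail}, is a special case of \citet[Theorem~1]{calafiore26}, which also needs no uniqueness and is also reached through a finite population. We have not compared our count with the appendix in which that more general theorem is proved. The inequality in Proposition~\ref{volume}, and the change of variables behind it, come from \cite{kenanian}; see also \citet[Proposition~9]{vuille}. We claim no novelty for these intermediate statements, only for the short and complete route to the stability guarantee.

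\textbf{Outline.} Section~\ref{setting} fixes the notation and describes the sampled program. Section~\ref{results} proves four propositions, deduces the theorem, and compares it with the original statement.

\section{Problem setting}
\label{setting}

\subsection{Preliminaries}

We write $[M]=\{1,\dots,M\}$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Pairs of real numbers are compared lexicographically.

\textbf{Constrained joint spectral radius.} Let $\mathbf{G}$ be an \emph{automaton}, that is, a finite strongly connected directed graph with edge labels in $[m]$. Let $\mathbf{\Pi}_l$ be the set of products $A_{\sigma(l-1)}\cdots A_{\sigma(0)}$ such that $\sigma(0),\dots,\sigma(l-1)$ are the labels along a path of $\mathbf{G}$. The CJSR is
\begin{equation}
\rho=\rho(\mathbf{G},\mathbf{\Sigma})=\lim_{t\to\infty}\max_{\mathbf{A}\in\mathbf{\Pi}_t}\|\mathbf{A}\|^{1/t}.
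\end{equation}
Each element of $\mathbf{\Pi}_{tl}$ is a product of $t$ elements of $\mathbf{\Pi}_l$. Hence, by submultiplicativity, every invertible matrix $L$ satisfies
\begin{equation}
\label{submult}
\rho^l\le\max_{\mathbf{A}\in\mathbf{\Pi}_l}\|L\mathbf{A}L^{-1}\|.
\end{equation}

\textbf{Beta function.} Let $\Phi(\cdot,a,b)$ be the regularized incomplete beta function, i.e., the distribution function of the $\mathrm{Beta}(a,b)$ law, and let $\Phi^{-1}(\cdot,a,b)$ be its inverse. It enters only through two standard formulas. For $N>d$, the lower binomial tail is
\begin{equation}
\label{binomial}
\begin{split}
T(\varepsilon)&:=\sum_{j=0}^{d}\binom Nj\varepsilon^j(1-\varepsilon)^{N-j}\\
&\phantom{:}=1-\Phi(\varepsilon,d+1,N-d).
\end{split}
\end{equation}
For $n\ge2$, a unit vector $u$ and $s\in[0,1]$, the fraction of the unit sphere $\mathbb{S}\subset\mathbb{R}^n$ on which $|u^Tx|>s$ is
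\begin{equation}
\label{cap}
\psi(s):=\Phi\bigl(1-s^2,(n-1)/2,1/2\bigr).
\end{equation}
Both $T$ and $\psi$ are decreasing bijections of $[0,1]$. We assume $n\ge2$ throughout, as is needed for the formula in the theorem to be defined.

\textbf{Helly's theorem.} If finitely many convex subsets of a real affine space of dimension $d-1$ have no common point, then some $d$ or fewer of them have no common point.

\subsection{Problem formulation}
\label{formulation}

\textbf{Observations.} Fix $l\ge1$ and let $\Delta=\mathbb{S}\times\mathbf{\Pi}_l$. Equip $\Delta$ with the product measure $\mathbb{P}=\mathbb{P}_x\times\mathbb{P}_\sigma$, where $\mathbb{P}_x$ is uniform and $\mathbb{P}_\sigma$ is any law with
\[
p_{l,\min}:=\min_{\mathbf{A}\in\mathbf{\Pi}_l}\mathbb{P}_\sigma(\mathbf{A})>0.
\]
In \cite{banse}, $\mathbb{P}_\sigma$ comes from a random walk on $\mathbf{G}$. The data $\omega_N=(z_1,\dots,z_N)$ are $N$ independent draws from $\mathbb{P}$. A draw $z=(x,\mathbf{A})$ stands for a noise-free trajectory from $x$ to $\mathbf{A}x$.

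\textbf{Sampled program.} Fix $C\ge1$ and put
\begin{align*}
\mathcal{X}&=\{P=P^T: I\preceq P\preceq CI\},\\
h_z(\gamma,P)&=(\mathbf{A}x)^TP(\mathbf{A}x)-\gamma^{2l}x^TPx.
\end{align*}
The pair $(\gamma,P)$ \emph{satisfies} $z$ if $h_z(\gamma,P)\le0$. For a finite nonempty family $\omega$ of elements of $\Delta$, consider
\begin{equation}
\label{program}
\begin{split}
\mathcal{P}(\omega):\ &\min_{\gamma\ge0,\ P\in\mathcal{X}}\ (\gamma,\|P\|_F^2)\\
&\text{s.t. } h_z(\gamma,P)\le0\quad\forall z\in\omega.
\end{split}
\end{equation}
The least feasible $\gamma$ is attained, by compactness. The matrices feasible for it form a compact convex set, on which $\|\cdot\|_F^2$ is strictly convex. So there is a unique solution $(\gamma^*(\omega),P^*(\omega))$.\footnote{It is a Borel function of the samples. Indeed, $\gamma^*$ is continuous, and $P^*$ is the limit as $j\to\infty$ of the unique minimizer over $\mathcal{X}$ of $\|P\|_F^2+j\sum_{z\in\omega}\max\{h_z(\gamma^*,P),0\}$, which is continuous for each $j$.} We write $\mathrm{Cost}(\omega)$ for the optimal value, which is a pair.

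The \emph{violation probability} of $(\gamma,P)$ is
\begin{equation}
V(\gamma,P)=\mathbb{P}(\{z\in\Delta:h_z(\gamma,P)>0\}),
\end{equation}
and we set $V_N=V(\gamma^*(\omega_N),P^*(\omega_N))$. The goal is to bound $\rho$ from the solution of $\mathcal{P}(\omega_N)$.

\section{Main results}
\label{results}

Propositions~\ref{helly}--\ref{tail} show that $V_N$ is rarely large. Proposition~\ref{volume} shows that it has to be large if $\gamma^*(\omega_N)$ is far below $\rho$. Theorem~\ref{main} combines the two facts.

\begin{prop}
\label{helly}
Every finite nonempty $\omega\subset\Delta$ has a subset $B$ with $|B|\le d$ and the following property: if $\omega'\supseteq B$ is finite and $\mathrm{Cost}(\omega')\le\mathrm{Cost}(\omega)$, then $\mathcal{P}(\omega')$ and $\mathcal{P}(\omega)$ have the same solution.
\end{prop}

\begin{pf}
Let $\mathrm{Cost}(\omega)=(\gamma,\tau)$. The matrices with which a given $z\in\omega$ can be satisfied at a cost below $(\gamma,\tau)$ form the set
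\[
K_z=\{P\in\mathcal{X}:(h_z(\gamma,P),\|P\|_F^2)<(0,\tau)\}.
\]
This set is convex. Indeed, the linear function $h_z(\gamma,\cdot)$ is negative strictly between two points of $K_z$ unless it vanishes at both, and in that case both have squared norm below $\tau$.

By optimality, the sets $K_z$ have no common point. No ray from the origin meets them all either: if $t_zQ\in K_z$ with $t_z>0$ for each $z$, then $(\min_z t_z)Q$ lies in every $K_z$. So the convex cones that they generate have no common point in the hyperplane of symmetric matrices of trace one, which has dimension $d-1$. Helly's theorem gives $B\subseteq\omega$ with $1\le|B|\le d$ and $\bigcap_{z\in B}K_z=\emptyset$. This means that $\mathrm{Cost}(B)\ge\mathrm{Cost}(\omega)$.

The solutions of $\mathcal{P}(\omega)$ and $\mathcal{P}(\omega')$ are thus feasible for $\mathcal{P}(B)$ and cost at most $\mathrm{Cost}(B)$. Both equal its unique solution. \hfill$\square$
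\end{pf}

The next count is the heart of the proof. Fix any $z_1,\dots,z_M\in\Delta$. For $a\in[M]^N$, let $\omega(a)=\{z_{a_1},\dots,z_{a_N}\}$, and let $F(a)$ be the set of $t\in[M]$ such that the solution of $\mathcal{P}(\omega(a))$ satisfies $z_t$. Note that $a_1,\dots,a_N\in F(a)$.

\begin{prop}
\label{count}
For integers $N>d$ and $0\le k\le M$, the set $H=\{a\in[M]^N:|F(a)|\le k\}$ has at most $M^N\,T(1-k/M)$ elements.
\end{prop}

\begin{pf}
Let $a\in H$. Write the subset of $\omega(a)$ given by Proposition~\ref{helly} as $\{z_{a_i}:i\in J\}$, with $J\subseteq[N]$ and $|J|\le d$. Put $R_i=[M]$ for $i\in J$ and $R_i=F(a)$ for $i\notin J$, and define the polynomial
\begin{equation}
f_a(y_1,\dots,y_N)=\prod_{i=1}^N\ \prod_{t\in R_i\setminus\{a_i\}}(y_i-t).
\end{equation}
Clearly $f_a(a)\ne0$. Suppose that $f_a(b)\neq0$ for some $b\in H$ with $\mathrm{Cost}(\omega(b))\le\mathrm{Cost}(\omega(a))$. The factors with $i\in J$ force $b_i=a_i$ for $i\in J$. By Proposition~\ref{helly} the two programs have the same solution, so every $b_i$ lies in $F(b)=F(a)$. The remaining factors then force $b=a$.

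If $H$ is listed by nondecreasing cost, the matrix $(f_a(b))_{a,b\in H}$ is therefore triangular with nonzero diagonal. Hence the polynomials $f_a$ are linearly independent.

The degree of $f_a$ in $y_i$ is $|R_i|-1$. So each of its monomials has all its exponents in $\{0,\dots,M-1\}$, and at most $d$ of them are $k$ or more. The number of such monomials is
\[
\sum_{j=0}^d\binom Nj(M-k)^jk^{N-j}=M^N\,T(1-k/M),
\]
and this bounds $|H|$. \hfill$\square$
\end{pf}

Drawing $z_1,\dots,z_M$ at random turns the count into a probability.

\begin{prop}
\label{tail}
For $N>d$ and $\varepsilon\in(0,1)$, we have $\mathbb{P}^N(V_N>\varepsilon)\le T(\varepsilon)$.
\end{prop}

\begin{pf}
Extend $\omega_N$ to an infinite sequence $z_1,z_2,\dots$ of independent draws. For $M\ge N$, apply Proposition~\ref{count} with $k=\lfloor(1-\varepsilon)M\rfloor$, and let $E_M$ be the event that $(1,\dots,N)\in H$. By symmetry, every tuple with distinct entries lies in $H$ with probability $\Pr(E_M)$. Taking the expectation of $|H|$ gives
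\[
\Pr(E_M)\le\frac{M^N\,T(1-k/M)}{M(M-1)\cdots(M-N+1)},
\]
and the right-hand side tends to $T(\varepsilon)$ as $M\to\infty$. By the strong law of large numbers, applied conditionally on $\omega_N$, the ratio $|F(1,\dots,N)|/M$ tends to $1-V_N$ almost surely. So, almost surely on $\{V_N>\varepsilon\}$, the event $E_M$ holds for all large $M$. Fatou's lemma concludes the proof. \hfill$\square$
\end{pf}

It remains to relate the violation probability to the CJSR. For $P\succ0$, let $\kappa(P)=\sqrt{\det(P)/\lambda_{\min}(P)^n}$.

\begin{prop}
\label{volume}
If $P\succ0$ and $0\le\gamma<\rho$, then
\begin{equation}
V(\gamma,P)\ge\frac{p_{l,\min}}{\kappa(P)}\,\psi\bigl(\gamma^l/\rho^l\bigr).
\end{equation}
\end{prop}

\begin{pf}
Scaling $P$ changes neither side, so assume that $\lambda_{\min}(P)=1$. Then $L=P^{1/2}$ has determinant $\kappa(P)$, and $\|x\|\le\|Lx\|$ for all $x$. By \eqref{submult}, some $\mathbf{A}\in\mathbf{\Pi}_l$ has $\|L\mathbf{A}L^{-1}\|\ge\rho^l$. If $u$ is a unit right singular vector for the largest singular value of $L\mathbf{A}L^{-1}$, then
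\[
\|L\mathbf{A}x\|\ge\rho^l\,|u^TLx|\qquad\forall x\in\mathbb{R}^n.
\]
Let $s=\gamma^l/\rho^l$ and $D=\{y:\|y\|\le1,\ |u^Ty|>s\|y\|\}$. The set $L^{-1}D$ then lies in the unit ball and in the cone
\[
W=\{x:\|L\mathbf{A}x\|>\gamma^l\|Lx\|\}.
\]
A cone occupies the same fraction of the unit ball as of the unit sphere. Thus $D$ fills a fraction $\psi(s)$ of the ball, $L^{-1}D$ fills a fraction $\psi(s)/\kappa(P)$, and $\mathbb{P}_x(W\cap\mathbb{S})\ge\psi(s)/\kappa(P)$. Finally, $(\gamma,P)$ violates $(x,\mathbf{A})$ for every $x\in W\cap\mathbb{S}$, and $\mathbb{P}_\sigma(\mathbf{A})\ge p_{l,\min}$. \hfill$\square$
\end{pf}

We can now prove Theorem~5 of \cite{banse}, with the formula for $\varepsilon$ corrected and with no restriction on the matrices.

\begin{thm}
\label{main}
Let $\mathbf{G}$ be an automaton and $\mathbf{\Sigma}\subset\mathbb{R}^{n\times n}$ a finite set, with $n\ge2$. Let $l\ge1$, $N\ge d=n(n+1)/2$ and $\beta\in(0,1)$, and let $\omega_N$ be sampled as in Section~\ref{formulation}. With probability at least $\beta$,
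\begin{equation}
\label{bound}
\rho(\mathbf{G},\mathbf{\Sigma})\le\frac{\gamma^*(\omega_N)}{\sqrt[l]{\delta(\beta,\omega_N)}},
\end{equation}
where
\begin{align}
\delta(\beta,\omega_N)&=\sqrt{1-\Phi^{-1}\bigl(\eta,(n-1)/2,1/2\bigr)},\\
\eta&=\varepsilon(\beta,N)\,\kappa(P^*(\omega_N))/p_{l,\min},\\
\varepsilon(\beta,N)&=\Phi^{-1}(\beta,d+1,N-d).\label{eps}
\end{align}
In the boundary cases, $\varepsilon(\beta,d)$ is read as $1$, and the right-hand side of \eqref{bound} is read as $+\infty$ when $\eta\ge1$.
\end{thm}

\begin{pf}
If $N=d$ then $\eta\ge1$, so assume $N>d$. By \eqref{binomial} and \eqref{eps}, $T(\varepsilon)=1-\beta$. Proposition~\ref{tail} shows that $V_N\le\varepsilon$ with probability at least $\beta$. Consider such a sample. We may assume $\eta<1$, so that $0<\delta\le1$ and $\psi(\delta)=\eta$ by \eqref{cap}. Write $\gamma=\gamma^*(\omega_N)$. If $\gamma\ge\rho$, then \eqref{bound} is clear. Otherwise Proposition~\ref{volume} gives
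\[
\psi(\gamma^l/\rho^l)\le V_N\,\kappa(P^*(\omega_N))/p_{l,\min}\le\eta=\psi(\delta).
\]
Since $\psi$ is strictly decreasing, $\gamma^l/\rho^l\ge\delta$, which is \eqref{bound}. \hfill$\square$
\end{pf}

Increasing $\eta$ only weakens \eqref{bound}. One may therefore use any larger $\varepsilon$ and any positive lower bound on $p_{l,\min}$. For a uniform $\mathbb{P}_\sigma$ we have $1/p_{l,\min}=|\mathbf{\Pi}_l|$, which is the starting point of the entropy estimates of \cite{banse}.

\begin{rem}
\label{misprint}
Equation~\eqref{eps} says that
\[
1-\beta=1-\Phi(\varepsilon,d+1,N-d).
\]
In \cite{banse}, this relation is printed with $\varepsilon$ and $1-\beta$ interchanged, which gives the value $\varepsilon'=T(1-\beta)$. That value decays exponentially in $N$, and with it the statement fails, for every $\beta$ and $C$, once $N$ is large.

To see this, take $n=2$, $l=1$, and an automaton with a single loop carrying $A=\mathrm{diag}(1,0)$, so that $\rho=p_{l,\min}=1$. A matrix is \emph{Barabanov} if $A^TPA=\gamma^2P$ for some $P\succ0$ and $\gamma\ge0$. This $A$ is not, since $A^TPA$ has rank one, so the original hypotheses hold. Let $x_1,\dots,x_N$ be the sampled states. The choice $P=I$ shows that $\gamma^*(\omega_N)\le\max_i|e_1^Tx_i|$. Moreover $\kappa\le\sqrt C$ on $\mathcal{X}$, so for large $N$ the value $\varepsilon'$ yields $\delta\ge\delta_0:=\psi^{-1}(\varepsilon'\sqrt C)$. Inequality~\eqref{bound} then requires $|e_1^Tx_i|\ge\delta_0$ for some $i$. This event has probability at most $N\varepsilon'\sqrt C$, which tends to zero.
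\end{rem}

\begin{rem}
The parameters $(d+1,N-d)$ in \eqref{eps} are those of \cite{banse}. For unconstrained systems without Barabanov matrices, \cite{berger} obtain the slightly better pair $(d,N-d+1)$. That refinement is not part of the theorem considered here, and our count does not give it.
\end{rem}

\section{Conclusion}

The stability guarantee of \cite{banse}, with its misprint corrected, follows from three elementary facts. At most $d$ samples determine the optimum. The samples whose solution satisfies few constraints give linearly independent polynomials in a small space. Underestimating the CJSR forces a cone of violated constraints around a singular vector.

None of these facts needs the samples to be in general position, which is why Barabanov matrices cause no difficulty. The uniform law of the initial states enters only in Proposition~\ref{volume}, so that is the only step to revisit for another sampling law.

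\end{document}
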